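\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\CQA}[1]{\mathsf{\sharp CERTAINTY}({#1})}
\newcommand{\FP}{\mathbf{FP}}
\newcommand{\SP}{\sharp\mathbf{P}}
\newcommand{\db}{\mathbf{db}}
\newcommand{\rep}{\mathbf{r}}
\newcommand{\couple}[2]{\langle{#1},{#2}\rangle}
\title{Counting Database Repairs that Satisfy\\ Tame Recursive Queries under Simple Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Maslowski and Wijsen proved that if all primary keys are single attributes, then counting the repairs that satisfy a fixed Boolean conjunctive query is in $\FP$ or $\SP$-hard.
For the same keys, we extend this dichotomy to infinite disjunctions of conjunctive queries that are \emph{tame} (a restriction on cycles) and \emph{boundedly anchored} (a restriction on constants).
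These include all unions of conjunctive queries, and all constant-free monadic and frontier-guarded Datalog queries.
Unless $\FP=\SP$, the dichotomy fails for Datalog with one constant.
\end{abstract}

\section{The Limitation}

Theorem~3 of~\cite{MW14}, whose proof was corrected in~\cite{W19}, does not allow recursion.
It concerns the problem $\CQA{q}$, which asks how many repairs of a given database satisfy~$q$.
It states that if $q$ is a Boolean conjunctive query and all primary keys are simple, then this problem is in $\FP$ or $\SP$-hard, and one can decide which.
The next example lies outside its scope.

\begin{example}\label{ex:rpq}
Let $L$ be a regular language of nonempty words, whose letters are binary relation names with the first position as key.
Let $Q_L$ ask whether some directed walk spells a word of~$L$.
We will see that $\CQA{Q_L}$ is in $\FP$ if every word of $L$ has a factor of length at most two that belongs to~$L$, and is $\SP$-hard otherwise.
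\qed
\end{example}

Theorem~\ref{thm:main} extends the dichotomy, for simple keys, to all tame and boundedly anchored disjunctions of conjunctive queries.
The tractable ones are those that stay true when a consistent database is taken apart into the immediate neighborhoods of its keys, with only the part reachable from constants left intact.
The theorem of~\cite{MW14,W19}, including its effectiveness, is a special case and is not used in the proof.
Theorem~\ref{thm:acyclic} removes the tameness hypothesis for databases without cyclic references.
Section~\ref{sec:boundary} shows what goes wrong without the hypotheses, and that the classification cannot be effective for all tame Datalog programs.

The self-join-free case was classified for arbitrary primary keys in~\cite{MW13}, and for functional dependencies in~\cite{CLPS22}.
The closest results on recursion concern databases without keys.
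Building on~\cite{DS12}, Amarilli and Ceylan~\cite[Theorem~4.2]{AC22} classify the homomorphism-closed queries on tuple-independent databases of arity two.
Amarilli~\cite[Theorem~1.3]{A23} proves that the unbounded ones remain hard when all probabilities are~$1/2$.
From these two papers we borrow the plan of coding a bipartite graph by copies of a model, and of dissociating a model under a lexicographic measure.
Keys change the problem, because the facts of a block exclude one another and a repair cannot leave a block empty.
They also change the answer: some unbounded queries become tractable (Example~\ref{ex:det}).

\section{The Extension}

Fix a finite schema in which every relation name is simple-key, and let $m$ be its total number of non-key positions.
In a fact $R(\underline{a},\vec{b})$, we call $a$ the \emph{key} and the entries of $\vec{b}$ the \emph{values}; both are \emph{elements}.
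A database is a finite set of facts.
Facts with the same relation name and key are \emph{key-equal}, and a \emph{block} is a maximal set of key-equal facts.
A database is \emph{consistent} if its blocks are singletons.
A \emph{repair} picks one fact from every block.
Hardness always refers to polynomial-time Turing reductions.

Fix also a finite set $C$ of constants; for constant-free queries we take $C=\emptyset$.
Homomorphisms are the identity on~$C$, and $M\to N$ means that there is one from $M$ to~$N$.
A Boolean conjunctive query is identified with a database whose elements outside $C$ are its variables.
A \emph{query} $Q$ is a finite or infinite disjunction of Boolean conjunctive queries.
Every homomorphism-closed property has this form.
In particular, a Boolean Datalog program, without negation or inequalities, is the disjunction of its expansions.
A \emph{model} is a \emph{consistent} database that satisfies~$Q$.

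\begin{definition}
A database $M$ has an \emph{arc} from $a$ to $b$ if some fact has key $a$ and value~$b$.
A \emph{component} of $M$ is a strongly connected component of this digraph, and is \emph{trivial} if it has one element.
A set $W$ is \emph{closed} in $M$ if $C\subseteq W$ and no arc leaves~$W$.
We write $A(M)$ for the least closed set, and $M|W$ for the set of facts with key in~$W$.
The \emph{Gaifman graph} of $M$ joins two distinct elements outside $C$ if they occur in a common fact.
\end{definition}

\begin{definition}
A query is \emph{tame} if there is a number $k\geq 3$ such that each disjunct $q$ satisfies one of the following:
\begin{itemize}
\item the Gaifman graph of $q$ has no chordless cycle of length greater than $k$; or
\item $q$ is consistent, and its components have at most $k$ elements.
\end{itemize}
A query is \emph{boundedly anchored} if there is a number $d$ such that for every model $N$, some model $M$ satisfies $M\to N$ and $|A(M)|\leq d$.
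\end{definition}

Every constant-free query is boundedly anchored, because then $A(M)=\emptyset$.

\begin{lemma}\label{lem:classes}
The following queries are tame and boundedly anchored:
\begin{enumerate}
\item finite disjunctions, with or without constants;
\item constant-free Datalog programs that are frontier-guarded, meaning that the head variables of each rule occur together in one of its body atoms;
\item Datalog programs, with or without constants, in which the key of every extensional atom is a variable with no other occurrence in its rule.
\end{enumerate}
\end{lemma}

The second class contains constant-free monadic Datalog, and thus expresses the constant-free Boolean two-way regular path queries.
The third allows arbitrary recursion when keys serve only as row identifiers.

\begin{proof}
(1) Tameness is immediate.
Given a disjunct $q$, unify key-equal atoms for as long as possible.
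If this equates two distinct constants, then no consistent database satisfies~$q$.
Otherwise it yields a model $q^{*}$ that maps to every consistent database satisfying~$q$.
There are finitely many such $q^{*}$, which gives the bound~$d$.

(2) An expansion arises from a tree of rule applications, by unifying each intensional body atom with the head of a child.
The variable sets of the applications form a tree decomposition with bags of bounded size.
A bag shares only head variables with its parent.
By induction from the leaves, these variables occur together in an extensional atom, so they form a clique.
A chordless cycle cannot have vertices strictly on both sides of a clique separator.
Hence it lies in one bag.

(3) Each key of an expansion $q$ is a variable that occurs once in~$q$.
So $q$ is consistent, its components are trivial, and $A(q)=C$.
\end{proof}

A \emph{stub} of a database is a fact whose values are pairwise distinct, lie outside $C$, and have no other occurrence in the database.
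Stubs that we add always receive fresh values.
A homomorphism can send an $R$-stub to any $R$-fact whose key is the image of the stub's key.
For this reason, we do not specify homomorphisms on the values of added stubs.

\begin{definition}
Let $M$ be consistent and $W\supseteq C$.
The \emph{cell} of a set $K$ of elements consists of
\begin{itemize}
\item the facts of $M|K$, with every element $b\notin W$ renamed to $\couple{b}{K}$; and
\item an $R$-stub with key $\couple{b}{K}$, whenever $b\notin W\cup K$ occurs in $M|K$ and $M$ has an $R$-fact with key~$b$.
\end{itemize}
Let $M^{W}$ be the union of the cells of all singletons.
For closed $W$, let $M^{[W]}$ be the union of the cells of all components.
A query is \emph{flat} if $M^{A(M)}$ is a model for every model~$M$.
\end{definition}

Both $M^{W}$ and $M^{[W]}$ are consistent, and map to $M$ by undoing the renaming.
Distinct cells share only elements of~$W$.
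If $W$ is closed and all components outside $W$ are trivial, then $M^{[W]}=M^{W}$.

\begin{example}
Let $q_0=\{R(\underline{x},y),S(\underline{y})\}$ and $q_1=\{R(\underline{x},y),T(\underline{y},0)\}$.
Up to renaming,
\begin{align*}
q_0^{A(q_0)}&=\{R(\underline{x},y'),\ S(\underline{y'}),\ S(\underline{y})\},\\
q_1^{A(q_1)}&=\{R(\underline{x},y'),\ T(\underline{y'},z),\ T(\underline{y},0)\}.
\end{align*}
The first database satisfies $q_0$, while the second falsifies~$q_1$.
This is the difference behind~\cite[Example~1]{W19}.
If $M$ is a path that spells a word $w$, then the walks in $M^{\emptyset}$ spell exactly the factors of $w$ of length at most two.
With Lemma~\ref{lem:functor} and Theorem~\ref{thm:main}, this gives the criterion of Example~\ref{ex:rpq}.
\qed
\end{example}

\begin{lemma}\label{lem:functor}
Let $h\colon M\to N$ be a homomorphism between consistent databases, and let $W,W'\supseteq C$ with $h(W)\subseteq W'$.
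Then $M^{W}\to N^{W'}$.
In particular, $M^{A(M)}\to N^{A(N)}$.
\end{lemma}
\begin{proof}
Send $w\in W$ to $h(w)$.
Send $\couple{b}{\{a\}}$ to $h(b)$ if $h(b)\in W'$, and to $\couple{h(b)}{\{h(a)\}}$ otherwise.
The renamed facts in the cell of $\{a\}$ go to facts in the cell of $\{h(a)\}$.
If an $R$-stub was added at $\couple{b}{\{a\}}$, then $N$ has an $R$-fact with key $h(b)$.
So $N^{W'}$ has an $R$-fact at the image of $\couple{b}{\{a\}}$: it is a renamed fact if $h(b)\in W'\cup\{h(a)\}$, and an added stub otherwise.
The last assertion holds because homomorphisms preserve reachability from~$C$.
\end{proof}

The algorithm starts by branching on blocks whose key is known, as does the function IsEasy of~\cite{MW14}.

\begin{lemma}\label{lem:easy}
If $Q$ is flat and boundedly anchored, then $\CQA{Q}$ is in $\FP$.
\end{lemma}
\begin{proof}
Let $d$ be the anchoring bound.
For a repair $\rep$ of the input $\db$, let $W$ be the set of elements reachable from $C$ by at most $d$ arcs of~$\rep$.
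We claim that
\[
\rep\models Q\iff\rep^{W}\models Q.
\]
The implication $\impliedby$ follows from $\rep^{W}\to\rep$.
For $\implies$, take a model $M$ with $|A(M)|\leq d$ and a homomorphism $h\colon M\to\rep$.
Then $h(A(M))\subseteq W$.
By flatness $M^{A(M)}$ is a model, and it maps to $\rep^{W}$ by Lemma~\ref{lem:functor}.

Enumerate the choices in the blocks with key in $C$, then in the blocks whose key is a value just chosen, and so on, until $W$ and $\rep|W$ are known.
Each branch inspects a bounded number of blocks.
So there are polynomially many branches, and they partition the repairs.

Fix a branch.
Say that two cells of singletons have the same \emph{type} if they are isomorphic by a map that is the identity on~$W$.
Since $W$ and the cells have bounded size, the number of types is bounded.
The database $\rep^{W}$ maps to any of its subsets that keeps one cell of each occurring type.
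Therefore the set of occurring types determines whether $\rep^{W}\models Q$.
This can be read from a fixed finite table, which lists the models up to a certain size and up to isomorphism.

Whether $\rep$ has an $R$-fact with key $b$ depends only on $\db$.
Hence the type of the cell of $\{a\}$ depends only on the choices in the blocks with key~$a$.
For each key $a\notin W$, we enumerate the polynomially many combinations of such choices, and count those that give each type.
We then process the keys one at a time, maintaining for each set of types the number of partial repairs in which exactly these types occur.
Adding up the accepting sets over all branches gives the answer.
\end{proof}

For the lower bound, we assume that the problem is not hard, and show that models can then be taken apart.
Fix a model $M_0$, and call a database \emph{relevant} if it maps to~$M_0$.
Lemmas~\ref{lem:gadget} to~\ref{lem:cycles} are stated under the following assumption:
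\begin{equation}
\text{$\CQA{Q}$, restricted to relevant databases, is not $\SP$-hard.}\tag{$*$}
\end{equation}
Every database built in their proofs maps to the given relevant model, and so is relevant as well.

\begin{definition}
Let $M$ be consistent, and let $W,U,V,I$ be disjoint sets that cover its elements, with $W$ closed.
An \emph{exit} is a fact with key in $U$ and a value outside $U\cup W$, or with key in $V$ and a value outside $V\cup W$.
These four sets and a set $P\subseteq M|(U\cup V)$ form a \emph{cut} of $M$ if
\begin{itemize}
\item $P$ contains all exits, and every fact of $P$ has at least one value; and
\item $P$ contains an exit with key in $U$, and a fact with key in $V$.
\end{itemize}
Let $G$ be a simple bipartite graph, possibly infinite, and let $e$ be an edge with left endpoint $i$ and right endpoint~$j$.
The \emph{copy} $F_e$ of a fact $F\in M$ is obtained by renaming each $a\in U$ to $\couple{a}{i}$, each $a\in V$ to $\couple{a}{j}$, and each $a\in I$ to $\couple{a}{e}$.
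Put $M_e=\{F_e\mid F\in M\}$.

An \emph{assembly} over $G$ is a consistent database that includes $M|W$ and consists of copies and of \emph{padding stubs}.
A padding stub is a stub with fresh values that is key-equal to a copy of a fact of~$P$.
An assembly is \emph{broken} if for every edge $e$, it omits $F_e$ for some $F\in P$.
\end{definition}

The set $W$ is closed in every assembly.
Undoing the renaming gives a homomorphism from the assembly to $M$, which we call its \emph{projection}.

\begin{lemma}\label{lem:gadget}
Assume $(*)$.
For every cut of a relevant model $M$ and every number $g$, some broken assembly over a graph of girth greater than $g$ is a model.
\end{lemma}
\begin{proof}
Suppose not.
We reduce from counting the perfect matchings of a bipartite graph $G$, which is $\SP$-hard~\cite{V79a}.
Replacing an edge by a path of odd length preserves this count.
So we may assume that $G$ has girth greater than $g$, has no isolated vertices, and has $n$ vertices on each side.

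Consider $\bigcup_e M_e$.
If $F\notin P$, then key-equal copies of $F$ coincide, because $P$ contains all exits.
The blocks formed by copies of facts of $P$ have size at most~$n$.
For $s,t\in\{n,\dots,2n\}$, add padding stubs so that the latter blocks have size $s$ at left vertices and size $t$ at right vertices.
The resulting database is relevant, and its repairs are assemblies.
A broken repair falsifies $Q$ by our supposition.
Any other repair includes some $M_e$, and therefore satisfies~$Q$.

Call a set $E$ of edges \emph{compatible} if $\bigcup_{e\in E}M_e$ is consistent.
Every matching is compatible.
The edges of a compatible set have distinct left endpoints, since an exit with key in $U$ has distinct, key-equal copies at two edges with the same left endpoint.
Let $\rho(E)$ be the number of right endpoints of~$E$.
Let $p_1,p_2\geq 1$ be the numbers of facts of $P$ with key in $U$ and in $V$, respectively.
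By inclusion--exclusion, the fraction of repairs that falsify $Q$ is $f(s^{-p_1},t^{-p_2})$, where
\[
f(x,y)=\sum_{E\text{ compatible}}(-x)^{|E|}\,y^{\rho(E)}.
\]
This polynomial has degree at most $n$ in each variable, so $(n+1)^2$ oracle calls determine it by interpolation.
Its coefficient of $x^ny^n$ is $(-1)^n$ times the number of perfect matchings of~$G$.
This contradicts~$(*)$.
\end{proof}

A \emph{layering} of a consistent database $M$ consists of disjoint sets $W,X,U_1,\dots,U_t$ that cover its elements, such that $W$, $W\cup X$, and every $W\cup X\cup U_\ell$ are closed.
We call the sets $U_\ell$ \emph{groups}.
To \emph{detach} $X$, do the following for every $\ell$ and every $b\in X$ that occurs in $M|U_\ell$.
Replace $b$ in $M|U_\ell$ by a fresh element $b_\ell$, and add an $R$-stub with key $b_\ell$ for each $R$-fact of $M$ with key~$b$.

\begin{lemma}\label{lem:detach}
Assume $(*)$.
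For every layering of a relevant model $M$, the database $M'$ obtained by detaching $X$ is a model.
\end{lemma}
\begin{proof}
Call a fact of $M|X$ \emph{active} unless it is a stub with all its values in~$X$.
Let $P_\ell$ be the set of facts of $M|U_\ell$ that have a value in~$X$.
Let $\alpha$ be the number of active facts, $\beta=\max_\ell|P_\ell|$ (zero if $t=0$), and $\gamma=\sum_\ell|P_\ell|$.
We use lexicographic induction on $(\alpha,\beta,\gamma)$, over all relevant models and layerings.

A group with $P_\ell=\emptyset$ can be moved into $W$, so assume that there is none.
If $t=0$, then $M'=M$.
If $t=1$ and $\alpha=0$, then $M\to M'$: send each $b\in X$ that occurs in $P_1$ to $b_1$, send the stubs with key $b$ to those with key $b_1$, and fix everything else.
In the two remaining cases, we define a cut with the same set~$W$:
\begin{itemize}
\item[(a)] If $t\geq 2$, let $U=U_1$, $V=U_2\cup\dots\cup U_t$, $I=X$, and $P=P_1\cup\dots\cup P_t$.
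\item[(b)] If $t=1$ and $\alpha>0$, let $U=U_1$, $V=X$, $I=\emptyset$, and let $P$ consist of $P_1$ and the active facts.
\end{itemize}
In both cases the exits are exactly the facts in the sets $P_\ell$.
Active facts have at least one value, so these are cuts.
By Lemma~\ref{lem:gadget}, some broken assembly $N$ is a model.

Count the values of a padding stub as part of the copy of $X$ or $U_\ell$ that contains its key.
Each copy $X^{*}$ of $X$ then gives a layering of~$N$.
Its groups are the copies of the sets $U_\ell$, and its first set is the union of $W$ and the other copies of~$X$.
We check that this layering has a smaller triple.

In case~(a), $X^{*}$ belongs to an edge~$e$.
Copies of inactive facts are inactive, so $\alpha$ does not increase.
The facts that lead from the groups into $X^{*}$ are among the $F_e$ with $F\in P$, and one of these is omitted.
So $\beta$ does not increase, and $\gamma$ decreases.

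In case~(b), $X^{*}$ belongs to a right vertex~$j$.
Padding stubs and copies of inactive facts are inactive.
If the copy at $j$ of some active fact is omitted, then $\alpha$ decreases.
Otherwise $\alpha$ does not increase, and for every edge $e$ at $j$, some $F_e$ with $F\in P_1$ is omitted.
Each left vertex has at most one edge to $j$, so $\beta$ decreases.

Now detach the copies of $X$ one after another, putting all new elements into the group for which they were made.
Detaching one copy preserves the layerings and triples of the others.
By the induction hypothesis, the final database $N'$ is a model.

It remains to see that $N'\to M'$.
Fix $W$, and send copies of elements to their originals.
Send a new element that replaces a copy of $b$ in a copy of $U_\ell$ to~$b_\ell$.
Each copied fact, as modified in $N'$, goes to the corresponding fact of~$M'$.
Each padding stub or newly added stub finds a fact with the same relation name at the image of its key.
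Hence $M'$ is a model.
\end{proof}

\begin{lemma}\label{lem:components}
Assume $(*)$.
If $M$ is a relevant model and $W$ is closed in $M$, then $M^{[W]}$ is a model.
\end{lemma}
\begin{proof}
List the components outside $W$ as $K_1,\dots,K_n$, so that no arc leads to an earlier component.
For $s=1,\dots,n$, apply Lemma~\ref{lem:detach} with $X=K_s$ and first set $W\cup K_{s+1}\cup\dots\cup K_n$.
For $\ell<s$, the $\ell$th group consists of $K_\ell$ and the elements made for it so far.
This is a layering, because the earlier steps removed all arcs between groups.
The final database is isomorphic to $M^{[W]}$.
\end{proof}

So far, $Q$ was arbitrary.
Tameness is needed only to take the components themselves apart.
It enters through the next lemma, which uses the standard device of lifting from a graph of large girth to its universal cover.

\begin{lemma}\label{lem:forest}
Assume $(*)$, and let $Q$ be tame.
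For every cut of a relevant model $M$, some broken assembly over a forest is a model.
\end{lemma}
\begin{proof}
Let $k$ be the tameness bound and $g=k(m+1)^2$.
By Lemma~\ref{lem:gadget}, some broken assembly $N$ over a graph $G$ of girth greater than $g$ is a model.
Take a disjunct $q$ and a homomorphism $\theta\colon q\to N$.
Let $H$ be the subgraph of the Gaifman graph of $q$ induced by the elements that $\theta$ maps outside~$W$.

We first arrange that $H$ has no chordless cycle longer than~$g$.
If the first alternative of tameness holds for $q$, there is nothing to do.
Otherwise $q$ is a relevant model, in which $W_q=\theta^{-1}(W)$ is closed.
By Lemma~\ref{lem:components}, $q^{[W_q]}$ satisfies~$Q$.
Replace $q$ by this database, and compose $\theta$ with the map that undoes the renaming.
Each connected subgraph of the new graph $H$ lies in one cell, and a cell has at most $k+km+km^2\leq g$ elements.
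From here on we use only this bound on chordless cycles, and that $q$ satisfies~$Q$.

Give each element of $N$ outside $W$ a \emph{position} in~$G$.
The position of $\couple{a}{i}$, for a vertex $i$, is~$i$.
The position of $\couple{a}{e}$, for an edge $e$, is the left endpoint of~$e$.
The values of a padding stub have the position of its key.
Elements of a common fact have equal or adjacent positions.
Thus $\theta$ turns walks in $H$ into walks in $G$, once stationary steps are dropped.

Let $T$ be the universal cover of $G$, a forest with the inherited bipartition.
A closed walk of length at most $g$ in $G$ runs inside a tree, so its lifts to $T$ are closed.
This applies to the images of the chordless cycles of~$H$.
Any other cycle of $H$ splits along a chord into two shorter cycles.
By induction, the images of all cycles of $H$, and hence of all closed walks, have closed lifts.
So we can choose, for each vertex $y$ of $H$, a lift $\tau(y)$ of the position of $\theta(y)$, such that adjacent vertices of $H$ get equal or adjacent lifts.

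Put $\theta'(y)=\theta(y)$ if $\theta(y)\in W$, and $\theta'(y)=(\theta(y),\tau(y))$ otherwise.
For a vertex $i$, identify $(\couple{a}{i},z)$ with $\couple{a}{z}$.
For an edge $e$, identify $(\couple{a}{e},z)$ with $\couple{a}{\tilde e}$, where $\tilde e$ is the lift of $e$ at~$z$.
The database $N'=\theta'(q)\cup M|W$ satisfies~$Q$.

In an atom of $q$, the lift chosen for the key determines the lifts of the positions of the values.
Since $N$ is consistent, so is~$N'$.
An atom that $\theta$ maps to a copy $F_e$ is mapped by $\theta'$ to $F_{\tilde e}$, for a lift $\tilde e$ of~$e$.
An atom that $\theta$ maps to a padding stub is again mapped to a padding stub.
So $N'$ is an assembly over~$T$.
It is broken, because $F_{\tilde e}\in N'$ implies $F_e\in N$.
\end{proof}

An assembly over a forest can have larger components than $M$, because facts with the same key may come from different copies of~$M$.
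The next proof therefore also measures the $2$-connected parts of components.

\begin{lemma}\label{lem:cycles}
Assume $(*)$, and let $Q$ be tame.
If $M$ is a relevant model and $W$ is closed in $M$, then $M^{W}$ is a model.
\end{lemma}
\begin{proof}
Let $\Gamma(M)$ be the simple undirected graph that joins two distinct elements of the same component if there is an arc between them.
A \emph{lobe} is a maximal $2$-connected subgraph or a bridge of $\Gamma(M)$.
A fact \emph{supports} a lobe $B$ if its key is in $B$ and it has a value in $B$ other than its key.
The \emph{weight} of $B$ is the number of facts that support it.
Each edge of $B$ comes from an arc on a simple directed cycle, and that cycle stays in~$B$.
Hence every vertex of $B$ is the key of a supporting fact.
An \emph{$s$-cluster} is a connected component of the graph that remains of $\Gamma(M)$ after deleting the edges of all lobes of weight at most~$s$.
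The $0$-clusters are thus the components of~$M$.

\medskip\noindent\emph{Claim.}
For every $s\geq 0$, every relevant model $M$, and every closed set $W$, there are a model $M'$ and a homomorphism $h\colon M'\to M$ such that
\begin{itemize}
\item[(i)] $M'|W=M|W$, and $h$ is the identity on $W$; and
\item[(ii)] $h$ maps every nontrivial component of $M'$ outside $W$ injectively into an $s$-cluster of $M$ outside~$W$.
\end{itemize}

The claim implies the lemma.
For $s=|M|$, all $s$-clusters are singletons, so all components of $M'$ outside $W$ are trivial.
Then $(M')^{W}$ is a model by Lemma~\ref{lem:components}, and it maps to $M^{W}$ by Lemma~\ref{lem:functor}.

We prove the claim by induction on~$s$.
For $s=0$, take the identity.
Let $s>0$.
Call a pair $(M',h)$, with $M'$ a model, \emph{admissible} if it satisfies (i), and (ii) with $0$ in place of~$s$.
Call a nontrivial component of $M'$ outside $W$ \emph{bad} if its image lies in no $s$-cluster.
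Its size is at most the number of elements of~$M$.
Choose an admissible pair that lexicographically minimizes the numbers of bad components of each size, starting with the largest size.
We show that it has no bad component.

Suppose otherwise, and let $K$ be a bad component that is not reachable from any other bad component.
Since $h$ is injective on $K$, it maps each lobe in $K$ into a lobe of $M$ of at least the same weight.
If all lobes in $K$ had weight greater than $s$, then $h(K)$ would lie in an $s$-cluster.
So $K$ contains a lobe $B$ of weight at most~$s$.
Deleting the edges of $B$ splits $K$ into connected sets $K_b$, one for each vertex $b$ of $B$, with $K_b\cap B=\{b\}$.

Choose distinct vertices $u,v$ of~$B$.
Let $W'$ consist of $W$ and all elements of $M'$ from which $K$ is not reachable.
This set is closed and disjoint from~$K$.
Put $U=K_u$ and $V=K_v$, and let $I$ contain the remaining elements.
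Every arc that starts in $K$ ends in $K\cup W'$.
Therefore the exits are exactly the facts with key $u$ or $v$ that support $B$, and both kinds exist.
With $P$ the set of exits, we have a cut of~$M'$.
By Lemma~\ref{lem:forest}, some broken assembly $M_1$ over a forest $T$ is a model.
Let $\pi\colon M_1\to M'$ be its projection.

Consider an $(s-1)$-cluster $Z$ of $M_1$ that lies outside $W'$ and has at least two elements.
It contains no value of a padding stub, since no arc starts at such a value.
So $\pi$ maps $Z$ into one component $K'$ of $M'$ outside~$W'$.
We show that
\begin{equation}\label{eq:cluster}
\text{$\pi$ is injective on $Z$, and $\pi(Z)\neq K$.}
\end{equation}
If $K'\neq K$, then $K'\subseteq I$.
There are no arcs between different copies of $I$, so $Z$ lies in one copy of $K'$, and \eqref{eq:cluster} holds.

Let $K'=K$, and consider the graph formed by all copies of the edges of $\Gamma(M')$ inside~$K$.
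It consists of the copies $B_e$ of $B$, glued at the copies of $u$ and $v$ as prescribed by $T$, and of the copies of the sets $K_b$, each attached at a single vertex.
Since $T$ is a forest, a cycle that uses an edge of $B_e$ stays in~$B_e$.
Hence a lobe of $M_1$ that uses an edge of $B_e$ is contained in~$B_e$.
For $e'\neq e$, the copy $M'_{e'}$ contains at most one vertex of~$B_e$.
So the facts that support this lobe are among the $F_e$ such that $F$ supports~$B$.
One of those is omitted, because $M_1$ is broken.
The lobe therefore has weight at most $s-1$.
It follows that $Z$ is connected without the edges of any $B_e$, and so lies in one copy of some $K_b\subsetneq K$.
This proves~\eqref{eq:cluster}.

Apply the claim for $s-1$ to $M_1$ and $W'$, obtaining a model $M_2$ and $h_2\colon M_2\to M_1$.
The pair $(M_2,h\circ\pi\circ h_2)$ satisfies~(i).
Inside $W'$, it has the same nontrivial components as $(M',h)$, with the same images.
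By~\eqref{eq:cluster}, the map $\pi\circ h_2$ sends each nontrivial component outside $W'$ injectively either onto a proper subset of $K$, or into another component from which $K$ is reachable.
Components of the latter kind are not bad, by the choice of~$K$.
So the new pair is admissible, and among the bad components, $K$ has been replaced by smaller ones only.
This contradicts minimality.
\end{proof}

We can now state and prove the extension of~\cite[Theorem~3]{MW14}.

\begin{theorem}\label{thm:main}
Let $Q$ be a tame, boundedly anchored query over simple-key relation names.
If $Q$ is flat, then $\CQA{Q}$ is in $\FP$; otherwise it is $\SP$-hard.
This applies to all queries listed in Lemma~\ref{lem:classes}.
For finite disjunctions, flatness is decidable.
\end{theorem}
\begin{proof}
The flat case is Lemma~\ref{lem:easy}.
If $Q$ is not flat, choose a model $M_0$ such that $M_0^{A(M_0)}$ is not a model.
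By Lemma~\ref{lem:cycles}, assumption $(*)$ fails, so $\CQA{Q}$ is $\SP$-hard.
This direction does not use bounded anchoring.

For a finite disjunction, compute the models $q^{*}$ from the proof of Lemma~\ref{lem:classes}.
Every model receives a homomorphism from one of them.
By Lemma~\ref{lem:functor}, $Q$ is flat if and only if every $(q^{*})^{A(q^{*})}$ satisfies $Q$, which can be tested.
\end{proof}

Call a database \emph{acyclic} if its arcs form no directed cycle, where loops count as cycles.

\begin{theorem}\label{thm:acyclic}
Let $Q$ be a boundedly anchored query over simple-key relation names, for instance any constant-free homomorphism-closed query.
Restricted to acyclic databases, $\CQA{Q}$ is in $\FP$ if $M^{A(M)}$ is a model for every acyclic model $M$, and is $\SP$-hard otherwise.
\end{theorem}
\begin{proof}
A database that maps to an acyclic database is acyclic.
The proof of Lemma~\ref{lem:easy} uses flatness only for models that map to the input, which gives the first assertion.
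For the second, let $M_0$ be an acyclic model such that $M_0^{A(M_0)}$ is not a model.
This database equals $M_0^{[A(M_0)]}$, so $(*)$ fails by Lemma~\ref{lem:components}.
Since all relevant databases are acyclic, hardness follows.
\end{proof}

\section{The Boundary}\label{sec:boundary}

Without tameness, a query that is not flat can be tractable.

\begin{example}\label{ex:det}
Let $Q$ ask whether the binary relation $R(\underline{x},y)$ has a directed cycle.
This is a constant-free Datalog query.
It is not flat, as the model $\{R(\underline{a},b),R(\underline{b},a)\}$ shows.
The repairs of $\db$ that falsify $Q$ are the spanning forests directed towards the elements that are not keys.
Let $D$ and $J$ be matrices indexed by the keys, where $D$ is the diagonal matrix of block sizes and $J$ is the adjacency matrix of~$R$.
By the directed matrix-tree theorem~\cite{T48}, the number of these forests is $\det(D-J)$.
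So $\CQA{Q}$ is in $\FP$.
\qed
\end{example}

We leave open whether all constant-free queries obey a dichotomy on arbitrary simple-key databases, with a criterion that accounts for determinants.
Without bounded anchoring, or without simple keys, no criterion can give a dichotomy.
The proof uses Ladner's delayed diagonalization~\cite{L75}, which was applied to homomorphism problems in~\cite{BG08,CTW08}.

\begin{theorem}\label{thm:ladner}
Assume $\FP\neq\SP$.
There is a Datalog query $Q$ with simple keys and one constant, equivalent on consistent databases to a tame and flat query, such that $\CQA{Q}$ is neither in $\FP$ nor $\SP$-hard.
There is also a constant-free Datalog query, with keys of two attributes, whose counting problem is neither in $\FP$ nor $\SP$-hard.
\end{theorem}
\begin{proof}
For $S\subseteq\mathbb{N}$, let $Q_S$ be the disjunction of $\{R(\underline{x},y),B(\underline{x})\}$ and of the paths
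\[
\{R(\underline{x_0},x_1),\dots,R(\underline{x_{n-1}},x_n),B(\underline{x_n})\}\qquad(n\in S),
\]
where $x_0$ is the constant~$c$.
This query is tame.
Each disjunct $q$ is consistent and maps to $q^{A(q)}$, so $Q_S$ is flat by Lemma~\ref{lem:functor}.
Write $f_S$ for $\CQA{Q_S}$.
The first disjunct holds in all repairs or in none.
If it holds in none, then a walk from $c$ to a $B$-element in a repair cannot repeat an element.
Hence $f_S(\db)$ depends only on the members of $S$ up to $|\db|$.

If $S$ is finite, then $f_S\in\FP$ by Theorem~\ref{thm:main}.
Suppose that $S$ contains all $n\geq n_0$, where $n_0\geq 1$.
We reduce from counting the simple paths between two vertices $s\neq t$ of a digraph, which is $\SP$-hard~\cite{V79b}.
Take the fact $B(\underline{t})$, a fact $R(\underline{a},b)$ for each arc $(a,b)$ with $a\neq t$, and a new path of length $n_0$ from $c$ to~$s$.
Use stubs to give every vertex $a\neq t$ an $R$-block of size $z$, where $z$ is at least the number of vertices.
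A repair contains at most one path from $s$ to~$t$.
So the fraction of satisfying repairs is $\sum_\ell p_\ell z^{-\ell}$, where $p_\ell$ counts the simple paths of length $\ell$ from $s$ to~$t$.
Interpolation shows that $f_S$ is $\SP$-hard.

Enumerate the polynomially clocked machines and oracle machines.
Requirement $2i$ says that the $i$th machine does not compute~$f_S$.
Requirement $2i+1$ says that the $i$th oracle machine, with oracle $f_S$, does not count perfect matchings in bipartite graphs.
Put $\sigma(0)=0$, and let $n\in S$ if and only if $\sigma(n)$ is even.
To obtain $\sigma(n+1)$, run $n$ steps of a brute-force search through all inputs for a witness to requirement~$\sigma(n)$.
This search meets only databases with at most $n$ facts, so it needs only the known values $\sigma(0),\dots,\sigma(n)$; looking one up counts as one step.
Let $\sigma(n+1)=\sigma(n)+1$ if a witness is found, and $\sigma(n+1)=\sigma(n)$ otherwise.
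Membership of $n$ in $S$ is then decidable in time polynomial in~$n$.

If $\sigma$ stabilized, its final requirement would have no witness.
For an even final value, $S$ would be cofinite and $f_S$ would be in $\FP$.
For an odd final value, $S$ would be finite and $f_S$ would be $\SP$-hard.
Both contradict $\FP\neq\SP$.
Thus all requirements hold.

It remains to express $Q_S$ in Datalog on consistent databases.
The first disjunct and the disjunct for $n=0$ are single rules.
Suppose that both fail, and that some $B$-element is reachable from~$c$.
Then the elements reachable from $c$ form a simple path of some length $n\geq 1$.
Its successor relation, first element, and last element are definable in Datalog.
From these three relations, a Datalog program can simulate any fixed polynomial-time machine on input $1^n$, using tuples as time and tape coordinates~\cite{P85}.
We simulate the machine for $S$, and let the goal rule also require a reachable $B$-element.

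For the last assertion, add one new variable as a first argument to every atom except the goal, make that position part of every key, and replace $c$ by this variable.
A database splits into independent slices according to the first argument.
The number of falsifying repairs is the product of the corresponding numbers for $Q_S$ on the slices, where the name of a slice plays the role of~$c$.
Conversely, any input of $f_S$ can be presented as a single slice.
So the two counting problems are Turing equivalent.
\end{proof}

Finally, effectiveness does not carry over to all recursive queries in Theorem~\ref{thm:main}.
We use Shmueli's coding of grammars by Datalog programs~\cite{S93}; see~\cite{CR03} for a related undecidability result on recursion and keys.

\begin{theorem}
Over simple-key relation names, flatness is undecidable for constant-free Datalog programs, even if the Gaifman graphs of all expansions are forests.
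\end{theorem}
\begin{proof}
It is undecidable whether two context-free languages $L_1,L_2\subseteq\{0,1\}^{*}$ intersect~\cite{BPS61}.
By adding a common prefix, we may assume that all their words have length at least two.
Use a binary relation $R$ and three unary relations $B_0,B_1,E$, called labels.
Let $Q$ say that either some element has two labels, or there is an element $x$ with the following property for both $i=1$ and $i=2$: some $R$-walk from $x$ carries labels $B_{w_1},\dots,B_{w_n},E$ with $w_1\cdots w_n\in L_i$.
Translating productions into chain rules gives a program for $Q$ in which the Gaifman graph of every expansion is a path.

In a consistent database where no element has two labels, the two walks from $x$ coincide.
So if $L_1\cap L_2=\emptyset$, every model has an element with two labels, and $Q$ is flat.
If $w\in L_1\cap L_2$, then the labeled path $M$ for $w$ is a model.
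In $M^{\emptyset}$, no element has two labels, and no walk visits three labeled elements.
Hence $Q$ is not flat.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{A23} A.~Amarilli. Uniform reliability for unbounded homomorphism-closed graph queries. In \emph{ICDT}, 2023.
\bibitem{AC22} A.~Amarilli and \.{I}.~\.{I}.~Ceylan. The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. \emph{Log. Methods Comput. Sci.}, 18(1), 2022.
\bibitem{BPS61} Y.~Bar-Hillel, M.~Perles, and E.~Shamir. On formal properties of simple phrase structure grammars. \emph{Z. Phonetik Sprachwiss. Kommunikationsforsch.}, 14, 1961.
\bibitem{BG08} M.~Bodirsky and M.~Grohe. Non-dichotomies in constraint satisfaction complexity. In \emph{ICALP}, 2008.
\bibitem{CLPS22} M.~Calautti, E.~Livshits, A.~Pieris, and M.~Schneider. Counting database repairs entailing a query: The case of functional dependencies. In \emph{PODS}, 2022.
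\bibitem{CR03} D.~Calvanese and R.~Rosati. Answering recursive queries under keys and foreign keys is undecidable. In \emph{KRDB}, 2003.
\bibitem{CTW08} Y.~Chen, M.~Thurley, and M.~Weyer. Understanding the complexity of induced subgraph isomorphisms. In \emph{ICALP}, 2008.
\bibitem{DS12} N.~Dalvi and D.~Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. \emph{J. ACM}, 59(6), 2012.
\bibitem{L75} R.~E.~Ladner. On the structure of polynomial time reducibility. \emph{J. ACM}, 22(1), 1975.
\bibitem{MW13} D.~Maslowski and J.~Wijsen. A dichotomy in the complexity of counting database repairs. \emph{J. Comput. Syst. Sci.}, 79(6), 2013.
\bibitem{MW14} D.~Maslowski and J.~Wijsen. Counting database repairs that satisfy conjunctive queries with self-joins. In \emph{ICDT}, 2014.
\bibitem{P85} C.~H.~Papadimitriou. A note on the expressive power of Prolog. \emph{Bull. EATCS}, 26, 1985.
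\bibitem{S93} O.~Shmueli. Equivalence of Datalog queries is undecidable. \emph{J. Logic Programming}, 15, 1993.
\bibitem{T48} W.~T.~Tutte. The dissection of equilateral triangles into equilateral triangles. \emph{Proc. Cambridge Philos. Soc.}, 44, 1948.
\bibitem{V79a} L.~G.~Valiant. The complexity of computing the permanent. \emph{Theor. Comput. Sci.}, 8, 1979.
\bibitem{V79b} L.~G.~Valiant. The complexity of enumeration and reliability problems. \emph{SIAM J. Comput.}, 8(3), 1979.
\bibitem{W19} J.~Wijsen. Corrigendum to ``Counting database repairs that satisfy conjunctive queries with self-joins''. arXiv:1903.12469, 2019.
\end{thebibliography}

\end{document}
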